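# Multiple Right-Hand Sides without Copies: Three Excluded Minors

Claude

*Autonomous unpublished manuscript*

We consider unions of polyhedra with a common constraint matrix. We ask for one enlarged matrix, independent of the right-hand sides and of their number, for which averaging right-hand sides always gives the convex hull. Suppose the matrix is integer with bounded subdeterminants, for example totally unimodular. We show that polynomially many rows suffice if three network matrices of a fixed order are excluded as minors. Each of the three needs a number of rows exponential in its order. One of them is the knapsack matrix in Blair's NP-hardness proof.

Key words: formulation, disjunctive programming, excluded minor, total unimodularity

Running title: Right-Hand Sides without Copies

Fix a real $m\times n$ matrix $A$ of rank $n$. Call $b$ *feasible* if $P(b)=\{x\mid Ax\ge b\}$ is nonempty. For feasible $b^{(1)},\dots,b^{(t)}$, put

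$$Q=\operatorname{conv}\bigcup_h P(b^{(h)}),\qquad T=\Big\{x\;\Big|\; Ax\ge\sum_h\lambda_hb^{(h)}\text{ for some }\lambda\ge0,\ \sum_h\lambda_h=1\Big\}.$$

Jeroslow [1], Balas [2] and Blair [3] give conditions on the right-hand sides under which $Q=T$, and Blair shows that testing this equation is NP-hard. Later work includes [4, 5, 6]. When the equation fails, the usual remedy is the disjunctive formulation of Balas, with $t$ copies of $A$. For general polytopes its extra variables cannot be avoided in polynomial size, even when $t=2$ [7]. With a common matrix there may be a cheaper repair.

**Example 1.** Let the rows of $A$ be $-x_1,\ x_3,\ x_2-x_1,\ x_3-x_2$. Take $b^{(1)}=(0,0,-2,-2)$ and $b^{(2)}=(-2,-2,0,0)$. Both polyhedra satisfy $x_3-x_1\ge0$, but $(1,0,-1)\in T$. Adding the redundant row $x_3-x_1$ removes this point.

We allow any repair by extra rows and variables. An *extension* of $A$ is a matrix $(A_1\ A_2)$, with a rule assigning a vector $\hat b$ to each feasible $b$, such that

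$$Q=\Big\{x\;\Big|\;A_1x+A_2u\ge\sum_h\lambda_h\hat b^{(h)}\text{ for some }u\text{ and }\lambda\ge0,\ \sum_h\lambda_h=1\Big\}$$

for every $t$ and all feasible $b^{(1)},\dots,b^{(t)}$. Let $s(A)$ be the least number of rows in an extension. It measures the cost of making Jeroslow's simplification exact for all right-hand sides.

We determine which minor-closed classes of matrices with bounded subdeterminants have extensions of polynomial size (Theorem 1). The lower bounds hold for all real matrices (Theorems 2–3). For the upper bound we show that, after simple reductions, a matrix without the three excluded minors is an inventory model with boundedly many additional rows (Theorem 5). We then analyze linear programs of that form (Theorem 6).

The closest earlier results of this kind concern monotypic polytopes [8, 9], whose shape is determined by their normals, so that $A$ needs no enlargement. Theorem 5 is related in spirit to Ding's description of the minor-closed classes of graphs with polynomially many circuits [10]. In our problem the signs of the rows also matter.

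**Definitions.** The rows of $A$ are $a_e$, $e\in E$. We identify matrices which differ by a change of variables, or by reordering and positive scaling of rows. A *relation* is a vector $\rho$ with $\rho A=0$. The *dual* $A^*$ is a matrix whose columns form a basis of the relations.

To *contract* row $e$ is to restrict to $a_ex=0$ and drop that row. A *minor* is obtained by contracting and deleting rows, and discarding variables no longer needed. We use [11] for standard facts about the matroid of the rows.

The *tableau* of a basis of rows expresses the other rows in that basis. We call $A$ *$\Delta$-bounded* if, for some scaling of the rows, every subdeterminant of every tableau is a ratio of integers of absolute value at most $\Delta$. By Cramer's rule this includes integer matrices whose $n\times n$ subdeterminants have absolute value at most $\Delta$. The property passes to minors and duals, whose tableaux are submatrices and negative transposes.

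The *obstructions of order $k$* are the matrices with the following rows, where $1\le j\le k$.

- The *knapsack* $K_k$ has rows $x_j$, $-x_j$, and $-(x_1+\dots+x_k)$.
- Its dual $K_k^*$ has rows $x_j$, $x_j+x_0$, and $x_0$.
- A *crossed ladder* $L_k$ has rows $x_j$, $y_j$, $\sigma_j+x_j$, $\sigma_j+y_j$, and $\sigma_1$, $\sigma_{k+1}$, each with an arbitrary sign. Here $\sigma_j=x_0+\sum_{i<j}(x_i+y_i)$.

$K_k$ is the matrix used in [3, Theorem 5]. Transposing the tableau shows that the dual of a crossed ladder is a crossed ladder.

**THEOREM 1.** *(i) If a real matrix $A$ has an obstruction of order $k$ as a minor, then $s(A)\ge2^k-2$.*

*(ii) For all $\Delta,k$ there is $C$ such that $s(A)\le Cm^C$ for every $\Delta$-bounded $A$ with no obstruction of order $k$ as a minor.*

An obstruction has at most $4k+2$ rows. Thus a minor-closed class of $\Delta$-bounded matrices has extensions of polynomial size if and only if it omits the obstructions of some order. Otherwise it needs exponential size, so no intermediate growth rate occurs. The constant $C$ from our proof is very large, and we do not estimate the time needed to find the extension.

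**Example 2.** In lot-sizing with inventory bounds, let $x_j$ be cumulative production. The rows are $\pm x_j$ and $x_{j+1}-x_j$. Their graph is outerplanar, which excludes $K_3^*$ and $L_1$. All its cycles share a vertex, which excludes $K_3$. So part (ii) applies, although the matrix contains Example 1.

We begin with the lower bounds. For feasible $b$, and $c$ in the cone of the rows, let
$$v(b,c)=\min\{cx\mid x\in P(b)\}.$$
Let $d(A)$ be the supremum of the ranks of the finite matrices $(v(b_i,c_j))$.

**THEOREM 2.** *For every real $A$, $s(A)\ge d(A)-1$. Taking a minor does not increase $d$.*

PROOF: Take an extension. The case $t=1$ shows that $v(b,c)$ is the maximum of $y\hat b$ over the vertices of
$$\{y\ge0\mid yA_1=c,\ yA_2=0\}.$$
Suppose $v(b^{(h)},c)=\alpha$ for all $h$. Since $cx\ge\alpha$ on $Q$, some vertex $y$ has value at least $\alpha$ at the average of the $\hat b^{(h)}$. Hence $y\hat b^{(h)}=\alpha$ for all $h$. There are finitely many vertices, so a single vertex $y(c,\alpha)$ is optimal for all $b$ with $v(b,c)=\alpha$.

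Now take finitely many $b_i,c_j$, with optimal solutions $x_{ij}$. Color each $x\in R^n$ by the list $(y(c_j,c_jx))_j$. Gallai's theorem [12] says that any finite coloring of $R^n$ contains a monochromatic homothetic copy of any finite set. So there are $p$ and $\delta>0$ for which all $p+\delta x_{ij}$ have the same color $(y_j)_j$. With $b_i'=\delta b_i+Ap$,
$$\delta\,v(b_i,c_j)+c_jp=v(b_i',c_j)=y_j\hat b_i'.$$
The rank of the last matrix is at most the number of rows of the extension.

Finitely many values for a deletion are reproduced in $A$ by making $b_e$ very negative. For a contraction, take $b_e=0$ and add a large multiple of $a_e$ to the objectives. Q. E. D.

Number the rows $1,\dots,m$, with $m\ge2$. Crapo's invariant $\beta(A)$ counts the bases $B\ni1$ with two properties [13]. No $e\notin B$ is the least element of its fundamental circuit, and no $e\in B\setminus\{1\}$ is the least element of its fundamental cocircuit. The next proof uses the alternating sums along flags of Varchenko and Gelfand [14].

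**THEOREM 3.** *For every real $A$ with $m\ge2$, $d(A)\ge\beta(A)$.*

PROOF: Put $c^*=-b^{\mathsf T}A^*$. A basis $B$ is feasible for $b$ exactly when $c^*$ is in the cone of the rows $E\setminus B$ of $A^*$. Call $c$ or $c^*$ *generic* if it lies on no hyperplane spanned by rows of the corresponding matrix. For generic vectors let
$$f(c,c^*)=\sum_{B\ni1}[\,c\in\operatorname{cone}A_B\,]\,[\,c^*\in\operatorname{cone}A^*_{E\setminus B}\,],$$
where brackets denote indicators. This vanishes unless $v(b,c)$ is defined. In that case it indicates whether the optimal basis contains row 1. It then equals the mixed second difference quotient of $v$ under small increases of $b_1$ and of $c$ in direction $a_1$. So $f$ has rank at most $d(A)$.

Let $B=\{e_1>\dots>e_n\}$ be counted by $\beta$, and let $V_j$ be the span of $a_{e_1},\dots,a_{e_j}$. For small $\epsilon>0$ define
$$\Phi_B(\varphi)=\sum_{\tau\in\{\pm1\}^n}\tau_1\cdots\tau_n\,\varphi\Big(\sum_j\tau_j\epsilon^ja_{e_j}\Big).$$
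On the indicator of $\operatorname{cone}A_B$ this is 1. For another basis $I$, the sum over $\tau_n$ vanishes unless $V_{n-1}$ contains a facet of $\operatorname{cone}A_I$. If it does, the sum is $\pm$ the indicator of that facet. By induction, a nonzero value requires $I$ to have one row in each $V_j\setminus V_{j-1}$.

By the circuit condition, every row in $V_j\setminus V_{j-1}$ has index at least $e_j$. Writing $\Sigma I$ for the sum of the indices, we get $\Sigma I\ge\Sigma B$, with equality only for $I=B$.

Define $\Phi_B^*$ in the same way from $E\setminus B$ in $A^*$. For $I\ni1$, the cocircuit condition shows that a nonzero value on $\operatorname{cone}A^*_{E\setminus I}$ requires $\Sigma I\le\Sigma B$, with equality only for $I=B$.

Thus $(\Phi_B\otimes\Phi^*_{B'})f$ is 1 for $B=B'$, and otherwise vanishes unless $\Sigma B<\Sigma B'$. This triangular matrix has rank $\beta(A)$. Q. E. D.

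PROOF OF THEOREM 1(i): For $J\subseteq\{1,\dots,k\}$ let $\tau=\sum_{j\in J}2^{j-1}$. Consider two programs.

- Maximize $\sum_{j\in J}x_j$ subject to $0\le x_j\le2^{j-1}$ and $\sum x_j\le\theta$.
- Minimize $\theta x_0+\sum2^{j-1}x_j$ subject to $x\ge0$ and $x_j+x_0\ge[j\in J]$.

Both have value $\min(\theta,\tau)$. For integers $1\le\theta,\tau<2^k$ these values form a nonsingular matrix, so $d(K_k),d(K_k^*)\ge2^k-1$.

The matroid of $L_k$ is a 2-sum of $k$ copies of the cycle matroid of the complete graph on four vertices. Each copy has $\beta=2$, and $\beta$ is multiplicative under 2-sums [15]. Hence $d(L_k)\ge2^k$. Apply Theorem 2. Q. E. D.

We turn to the structure of matrices without obstructions.

**Definitions.** The *connectivity* of $X\subseteq E$ is
$$\kappa(X)=\operatorname{rank}X+\operatorname{rank}(E\setminus X)-n.$$
It is nonnegative, submodular, and the same for $A^*$. We call $A$ *connected* if $\kappa(X)>0$ for $\emptyset\ne X\ne E$. We call it *reduced* if neither $A$ nor $A^*$ has two rows which are positive multiples of each other.

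We call $A$ *$w$-serial* if, in suitable variables, it has at most $w$ *special* rows, together involving at most $w$ variables, and every other row is $\pm x_j$ or $\pm(x_j-x_{j+1})$. At most one row of the last form is allowed for each $j$.

**THEOREM 4** [16]. *For each finite field and planar graph there is $w_0$ with the following property. If a matroid is representable over the field and has no minor isomorphic to the cycle matroid of the graph, then its elements are the leaves of a rooted binary tree in which the set below each node has connectivity at most $w_0$.*

**THEOREM 5.** *For all $\Delta,k$ there is $w$ such that every connected, reduced, $\Delta$-bounded matrix with no obstruction of order $k$ as a minor is $w$-serial.*

We fix such a matrix $A$, with $m\ge 2$, and prove four lemmas.

Let $r\ge1$. Suppose $\kappa(X_0)=\kappa(X_l)=r$ and every set between $X_0$ and $X_l$ has $\kappa\ge r$. Let $X_0\subset\dots\subset X_l$ be a chain of sets with $\kappa=r$ which cannot be refined. Its successive differences are the *layers*. Put $Y=X_l\setminus X_0$.

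We first shrink the two ends. Contract a maximal subset of $X_0$ independent modulo the span of $E\setminus X_0$. What remains of $X_0$ has rank $r$. Keep a basis $S$ of it and delete the rest. Treat $E\setminus X_l$ likewise, obtaining $S'$.

The resulting minor $N$ is spanned by $S\cup Y$ and by $Y\cup S'$. For $U\subseteq Y$, the connectivity of $S\cup U$ in $N$ is $\kappa(X_0\cup U)$. Moreover:

(a) $A$ and $N$ have the same relations supported in $Y$, and the same restrictions to $Y$ of arbitrary relations.

A *link* is a set $Z\subseteq Y$ such that $Z\cup S$ and $Z\cup S'$ are bases of $N$. The condition $\kappa\ge r$ is exactly the matroid intersection condition for a link to exist. (This is the usual proof of Tutte's linking theorem.) We write $p$ for members of $Z$ and $q$ for members of $Y\setminus Z$. The tableau of $Z\cup S$ has the form
$$a_q=\sum_pF_{qp}a_p+\gamma_qa_S,\qquad a_{S'}=H\Big(a_S+\sum_p\eta_pa_p\Big).$$
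Here $H$ is nonsingular, $\gamma_q$ is a row vector, and $\eta_p$ is a column vector. In the tableau of $Z\cup S'$, the entry $F_{qp}$ becomes
$$F'_{qp}=F_{qp}-\gamma_q\eta_p.$$

The ranks of $S\cup U$ and its complement are at least $r+|Z\cap U|$ and $r+|Z\setminus U|$. This gives:

(b) $\kappa(X_0\cup U)=r$ if and only if $F_{qp}=0$ for $q\in U,\ p\notin U$, and $F'_{qp}=0$ for $q\notin U,\ p\in U$.

In particular, $F_{qp}=0$ if $p$ is in a later layer than $q$, and $F_{qp}=\gamma_q\eta_p$ if it is in an earlier one. We also have:

(c) The data $F,\gamma,\eta$ within the first $j$ layers depend only on $Z\cap X_j$.

For $F$ and $\gamma$ this follows from (b). For $\eta$, the rows of $a_S+\sum_{p\in X_j}\eta_pa_p$ lie in the span of $S'$ and the later layers, and $Z\cap X_j$ is independent modulo that span.

Passing to $N^*$ reverses the layers, exchanges $Z$ with $Y\setminus Z$, and replaces $F$ by $-F^{\mathsf T}$. It exchanges the $\gamma$'s and $\eta$'s up to invertible linear maps, negating their products.

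A *gadget* for $Z$ is one of the following. In types 1–3 all the elements lie in one layer.

1. A pair $p,q$ with $\gamma_q\eta_p=0$, where either $F_{qp}<0$ and $\eta_p\ne0$, or $F_{qp}>0$ and $\gamma_q\ne0$.
2. A pair $p,q$ with $F_{qp}$, $F'_{qp}$, $\gamma_q\eta_p$ all nonzero.
3. Elements $p_1,p_2,q_1,q_2$ with proportional $\gamma$'s, proportional $\eta$'s, nonzero products $\gamma\eta$, and $F_{q_1p_2}=F_{q_2p_1}=F'_{q_1p_1}=F'_{q_2p_2}=0$.
4. A *fork*: elements $p,q,q'$ with $\gamma_q,\gamma_{q'}$ independent and $\gamma_q\eta_p,\gamma_{q'}\eta_p$ nonzero, or the dual of such a triple.

**LEMMA 1.** *For any link, the number of gadgets lying in disjoint intervals of layers is bounded in terms of $\Delta,k,r$.*

PROOF: Tableau entries take boundedly many values. So we may suppose there are many copies of one gadget, with identical $F,\gamma,\eta$. Contract the unused members of $Z$ and delete the unused members of $Y\setminus Z$. By (b), the entries between different copies are known.

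*Type 1.* The entries between copies vanish. If $F_{qp}<0$, contract $S$ and keep one row of $S'$ which involves $a_p$. This gives $K_k$. If $F_{qp}>0$, delete $S'$ and contract all of $S$ except one row occurring in $\gamma_qa_S$. This gives $K_k^*$, possibly with the two rows of each pair exchanged.

*Type 2.* The copies give large triangular submatrices of tableaux with constant diagonal $F_{qp}$, and also with constant diagonal $F'_{qp}$. Taking $p$ from the odd copies and $q$ from the even copies gives one with diagonal $\gamma_q\eta_p$. By $\Delta$-boundedness all three numbers are $\pm1$. This contradicts $F_{qp}-F'_{qp}=\gamma_q\eta_p$.

*Type 3.* Multiply rows by nonzero numbers so that the $\gamma$'s agree, the $\eta$'s agree, and $\gamma\eta=1$. Copy $j$ then has rows $x_j,y_j,\sigma_j+x_j,\sigma_j+y_j$, with $x_0=\gamma a_S$. Take $k+2$ copies and delete $S,S'$. In the first and last copies, contract both $p$'s and keep one $q$. This gives a crossed ladder of order $k$.

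*Type 4.* By duality assume the fork is $p,q,q'$. Scale so that $\gamma_q\eta_p=\tau=\pm1$, and put
$$x_0=\Big(\gamma_q-\frac{\tau\,\gamma_{q'}}{\gamma_{q'}\eta_p}\Big)a_S\ne0.$$
Use one element from each of $4k+4$ copies, in groups of four. The order in a group is $p,q',p,q$ if $\tau=1$, and $p,q,p,q'$ if $\tau=-1$. Delete $S,S'$. In each group, delete the first $p$ and contract $q'$, thereby eliminating the variable of that $p$. The remaining rows of group $j$ are $x_j$ and $x_j+x_0$. Contracting $x_{k+1}$ gives $K_k^*$. Q. E. D.

**LEMMA 2.** *If a layer has more than one element, any link can be changed within that layer so that the layer contains a gadget.*

PROOF: Suppose not, and consider only links obtainable by such changes. Call $q$ *live* if $\gamma_q\ne0$, and $p$ *live* if $\eta_p\ne0$. Other elements are *dead*. At a dead element $F$ and $F'$ agree, so by (b) its nonzero entries lie within its own layer.

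For dead $q$ in our layer, let $\Gamma(q)$ be the set of live $p$ with $F_{qp}\ne0$. These entries are positive, since there is no gadget of type 1. We first show that $\Gamma(q)$ is always empty.

Exchanging $q$ with $p\in\Gamma(q)$ preserves the span of $Z$, so it gives another link. Afterwards $q$ is live and $p$ is dead. The other $\gamma$'s are unchanged, and
$$\eta_{p'}^{\rm new}=\eta_{p'}-\eta_p\frac{F_{qp'}}{F_{qp}},\qquad F^{\rm new}_{pp'}=-\frac{F_{qp'}}{F_{qp}},\qquad F^{\rm new}_{q'p'}=F_{q'p'}-F_{q'p}\frac{F_{qp'}}{F_{qp}}.$$
If $F_{qp'}>0$, then $p'$ must be dead afterwards, since otherwise we have a gadget of type 1. Thus
$$p\in\Gamma(q),\ F_{qp'}>0\quad\Longrightarrow\quad \eta_{p'}/F_{qp'}=\eta_p/F_{qp}.\tag{1}$$

Suppose some $\Gamma(q)$ is nonempty. Among links where this happens, choose one with the most live $p$'s in the layer. Then choose $q$ with $\Gamma(q)$ nonempty and minimal under inclusion.

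If $\Gamma(q)=\{p\}$, the exchange makes every other $p'$ with $F_{qp'}\ne0$ live. By maximality there is no such $p'$. Then $a_q$ is a positive multiple of $a_p$, which by (a) is impossible in a reduced matrix.

So take distinct $p,p'\in\Gamma(q)$. If $F_{q'p}/F_{qp}=F_{q'p'}/F_{qp'}$ for all $q'$, then (1) makes their tableau columns positively proportional. By (a), so are their rows in $A^*$, which is also impossible. We may therefore assume
$$F_{q'p'}/F_{qp'}>F_{q'p}/F_{qp}$$
for some $q'$. After exchanging $q$ and $p$, the element $p'$ is dead and $F^{\rm new}_{q'p'}>0$. Hence $q'$ is in the layer and is dead.

Return to the chosen link. We have $F_{q'p}\ge0$, so $p'\in\Gamma(q')$. By (1) for $q$ and $q'$, $p\notin\Gamma(q')$. Minimality now gives $p''\in\Gamma(q')\setminus\Gamma(q)$. Exchange $q'$ and $p''$. This leaves row $q$ and $\eta_p$ unchanged but makes $p'$ dead, contradicting (1) for the new link.

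Thus no nonzero entry joins a dead $q$ of the layer to a live $p$. By duality, none joins a dead $p$ of the layer to a live $q$. The dead elements of the layer therefore have connectivity 0 in $N$, and by (a) also in $A$. Since $A$ is connected, all elements of the layer are live.

Within the layer draw $q\to p$ when $F_{qp}\ne0$, and $p\to q$ when $F'_{qp}\ne0$. By (b), a vertex with no outgoing arc could be used to refine the chain. So there is a directed cycle. Take a shortest one, which has no chords.

If its length is 2, it is a gadget of type 1 or 2. Otherwise $\gamma_q\eta_p\ne0$ for all consecutive elements, and $\gamma_q\eta_p=0$ for nonconsecutive ones. Since there is no fork, the $\gamma$'s on the cycle are proportional, and so are the $\eta$'s. All products are then nonzero. The cycle has length 4 and is a gadget of type 3. Q. E. D.

Call $R\subseteq E$ a *strand* if there are vectors $\omega_0,\dots,\omega_L$ in its span and directions $d_1,\dots,d_{L-1}$ such that:

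- after scaling, $R$ consists of one row $\pm(\omega_j-\omega_{j-1})$ for each $1\le j\le L$, and some rows $\pm\omega_j$;
- $\omega_id_j=[i=j]$, and $a_ed_j=0$ for $e\notin R$.

A single row is a strand with $L=0$. List the rows of a strand in order of $j$, with $\pm(\omega_j-\omega_{j-1})$ before $\pm\omega_j$. Every initial segment has $\kappa\le2$. Indeed, the directions $d_1,\dots,d_{j-1}$ show that its span meets the span of its complement within the span of $\omega_0,\omega_j$.

**LEMMA 3.** *There is $g=g(\Delta,k,r)$ such that at most $g$ layers have more than one element, and the union of the other layers can be partitioned into at most $g$ strands.*

PROOF: Apply Lemma 2 to the layers from left to right. By (c), gadgets already obtained survive. Lemma 1 then bounds the number of layers with more than one element.

The other layers form boundedly many intervals. Scan each from the left, closing off a piece as soon as it contains a fork. Lemma 1 bounds the number of pieces. Treating the last element of each piece separately, we need only consider an interval without a fork.

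Its elements are live, since $A$ is connected. Group the $q$'s by the line spanned by $\gamma_q$, and the $p$'s by the line spanned by $\eta_p$. There are boundedly many groups. Each has nonzero product with at most one group of the other kind, its *partner*.

Let $R$ be the union of two partners. Multiply rows by nonzero numbers so that its $\gamma$'s agree, its $\eta$'s agree, and $\gamma\eta=1$. Let its $p$'s be $p_1,\dots,p_L$ in order. By (b), each $q\in R$ preceded by exactly $j$ of them satisfies
$$a_q=\omega_j:=\omega_0+a_{p_1}+\dots+a_{p_j}$$
for a fixed $\omega_0$. Let $d_j$ give the values $1,-1$ to rows $p_j,p_{j+1}$, and 0 to the other basic rows. The only other rows on which it is nonzero are the $q\in R$ between $p_j$ and $p_{j+1}$. So $R$ is a strand of $N$.

By (a), the same relations hold on $R$ in $A$, and the vectors $Nd_j$, extended by zeros, lie in the column space of $A$. Hence $R$ is a strand of $A$. A group of $p$'s without a partner is a strand with $\omega_0=0$. A group of $q$'s without a partner is a strand with $L=0$. Q. E. D.

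**LEMMA 4.** *Let $\emptyset=U_0\subset U_1\subset\dots\subset U_l=E$ have $\kappa(U_j)\le W$, and call the successive differences blocks. There is $g=g(\Delta,k,W)$ such that $E$ is a disjoint union of at most $g$ strands and a set meeting at most $g$ blocks.*

PROOF: We prove the corresponding statement for $X'\setminus X$, whenever $X\subseteq X'$ satisfy:

- all the sets $(X\cup U_j)\cap X'$ have $\kappa\le W$;
- all sets between $X$ and $X'$ have $\kappa\ge r$.

We use downward induction on $r$. The case $r>W$ is vacuous, and $r=0$ gives the lemma.

If no intermediate set has $\kappa=r$, use the case $r+1$. Otherwise take a maximal chain of such sets. It cuts $X'\setminus X$ into layers and two end pieces. For $r=0$ there is at most one layer. For $r\ge1$, Lemma 3 handles all but boundedly many pieces.

Let $V'\setminus V$ be a remaining piece. By submodularity, taking the union or intersection of an intermediate set with a member of the chain does not increase $\kappa$. So $V,V'$ inherit the first condition. Set aside the parts of $V'\setminus V$ in the first and last blocks which meet it. What remains lies strictly between $V$ and $V'$, where $\kappa\ge r+1$ by maximality. Apply the induction hypothesis. Q. E. D.

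PROOF OF THEOREM 5: Reducing a tableau modulo a prime greater than $\Delta$ preserves the matroid, so Theorem 4 is available.

Take a cycle with $k+1$ edges, and enlarge $k$ of them to complete graphs on four vertices, using new vertices each time. This graph is planar. Any real representation of its matroid has rows $\pm(x_i-x_j)$ in suitable variables, since binary matroids are uniquely representable [11]. In each complete graph, two contractions make the edge between the new vertices parallel to the cycle edge, with whichever direction we choose. Thus every choice of signs contains $K_k$. So $A$ excludes this matroid and has a tree as in Theorem 4.

We convert the tree into an ordering. Identify nodes with their sets of leaves. The *width* of an ordering of a set is the largest connectivity of an initial segment.

Along any path from the root to a leaf, apply Lemma 4 with $W=w_0$. The blocks are the leaf and the nodes hanging off the path. All but $g$ of them are covered by $g$ strands. Listing these strands in turn gives each covered node an ordering of width at most $w_0+2g$. Call a node *heavy* if it has no such ordering. At most $g$ heavy nodes hang off any path.

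Suppose at most $j$ heavy nodes hang off each downward path from a node. We claim it has an ordering of width at most $2g+(j+2)w_0$. Walk down, entering a heavy child whenever possible. Each heavy hanging node then has a heavy sibling, so it satisfies the hypothesis with $j-1$. List the leaf and the hanging nodes from the bottom up. Every initial segment is the union of a node and an initial segment of a hanging node. The claim follows by induction.

Thus $E$ has an ordering of bounded width. Apply Lemma 4 again, with single rows as blocks. This partitions $E$ into a bounded number $\phi$ of strands.

The vectors $\omega_1,\dots,\omega_{L-1}$ of all strands are dual to the directions $d_j$, and these directions annihilate every $\omega_0$ and $\omega_L$. So we may take as variables these interior vectors, in order, followed by a basis for the span of the end vectors. The special rows of a strand are $\pm\omega_0$, $\pm\omega_L$, and its first and last differences. Hence $A$ is $6\phi$-serial. Q. E. D.

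The next proof uses the decomposition of order constraints into level sets, as in [17].

**THEOREM 6.** *Let $A$ be reduced and $w$-serial, and fix a row $i$. Consider the pairs $(b,c)$ with $b$ feasible and $c$ generic in the cone of the rows. They can be partitioned into at most $Cm^C$ product sets, where $C$ depends only on $w$, so that on each set the slack of row $i$ at the optimum depends only on $b$.*

PROOF: The optimum is unique because $c$ is generic. By a translation depending only on $b$, we may give all rows $\pm(x_j-x_{j+1})$ right-hand side 0. They become order constraints.

Call the variables in row $i$ and in the special rows *core* variables, and write $\xi$ for their values. Boundedly many rows, the *core rows*, involve only these. The other variables have bounds $l_j\le x_j\le u_j$, possibly infinite. Let $\varphi(\xi)$ be the least cost with core values $\xi$, or $+\infty$ if there is no solution. This function is convex.

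At level $\theta$, say that a noncore variable is *forced* to 1 if $l_j>\theta$, and to 0 if $u_j\le\theta$. Give each core variable the value $[\xi_j>\theta]$. Let $\psi(\theta,\xi)$ be the least cost of a 0–1 assignment to the noncore variables which respects the forced values and their order constraints.

For $\xi$ satisfying the core rows and $M$ large,
$$\varphi(\xi)=\sum_{\rm core}c_j\xi_j-M\sum_{\rm noncore}c_j+\int_{-M}^M\psi(\theta,\xi)\,d\theta.\tag{2}$$
Indeed, the level sets of an optimal solution give admissible assignments. Conversely, integrating admissible assignments and subtracting $M$ gives a feasible solution.

The *pattern* at $\theta$ records, on each side of each core variable, the nearest forced index and its value, if there is one. There are polynomially many patterns. Forced variables separate the 0–1 problem into independent intervals. Hence $\psi$ is a finite term independent of $\xi$, plus a term determined by $c$, the pattern, and the bits $[\xi_j>\theta]$.

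When $\varphi(\xi)<\infty$, give $\xi$ a *label* consisting of:

- the tight core rows;
- the signs of the differences of core values;
- the patterns immediately above and below each core value.

Labels do not depend on $c$, and there are polynomially many. By (2), the directional derivatives of $\varphi$ at $\xi$ depend only on the label and $c$. Say that $c$ *accepts* the label if they are all nonnegative.

For each label take the product of the set of $b$ for which it occurs and the set of $c$ which accept it. On this product, every $\xi$ with that label is optimal. By uniqueness of the optimum the products form a partition, and on each of them $\xi$ is determined by $b$. The slack of row $i$ is determined by $\xi$ and $b$. Q. E. D.

PROOF OF THEOREM 1(ii): We use a nonnegative factorization, following Yannakakis [18]. For $z,y\ge0$ put
$$D(z,y)=\min\{y'z\mid y'\ge0,\ y'A=yA\}.$$
Let $\nu(A)$ be the least number of terms in an identity
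$$D(z,y)=\sum_lu_l(z)f_l(y),\qquad u_l,f_l\ge0.$$
We show by induction on $m$ that $\nu(A)\le Cm^C$ for a suitable $C=C(\Delta,k)\ge2$. For $m=1$ this is clear.

If $A$ is disconnected, $D$ is the sum of the functions for two smaller matrices. So assume $A$ is connected.

If two rows $e,e'$ of $A$ are equal after scaling, $D$ is the function for the deletion of $e'$. Its arguments at $e$ are $\min(z_e,z_{e'})$ and $y_e+y_{e'}$.

If two rows $e,e'$ of $A^*$ are equal after scaling, then $y'_e-y'_{e'}=y_e-y_{e'}$ for all admissible $y'$. So $D$ is
$$z_e\max(y_e-y_{e'},0)+z_{e'}\max(y_{e'}-y_e,0)$$
plus the function for the contraction of $e'$. Its arguments at $e$ are $z_e+z_{e'}$ and $\min(y_e,y_{e'})$. Each of these cases follows by induction.

Otherwise $A$ is connected and reduced. The hypotheses of Theorem 5 are self-dual, so $A^*$ is $w$-serial. The admissible $y'$ are the slack vectors of $A^*x\ge-y^{\mathsf T}$, and $z$ determines the objective. For generic objectives, Theorem 6 writes each optimal $y'_i$ as a sum of polynomially many terms. Each is an indicator depending on $z$ times a nonnegative function of $y$. Multiplying by $z_i$ and summing over $i$ gives the required identity for generic $z$. It extends to all $z\ge0$, because $D$ is continuous in $z$ and a finitely generated cone of functions is closed. This completes the induction.

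Finally, choose $y(c)\ge0$ with $y(c)A=c$ for each $c$ in the cone of the rows. By duality, for $x\in P(b)$,
$$cx-v(b,c)=D(Ax-b,y(c))=\sum_lu_l(Ax-b)\,f_l(y(c)).\tag{3}$$
Consider the system
$$u\ge0,\qquad cx-\sum_lu_lf_l(y(c))=\sum_h\lambda_h\,v(b^{(h)},c)\quad\text{for all }c.\tag{4}$$
Averaging (3) shows that every point of $Q$ extends to a solution. Conversely, a solution has $cx\ge\sum_h\lambda_hv(b^{(h)},c)$ for all $c$. Hence $x\in\sum_h\lambda_hP(b^{(h)})\subseteq Q$.

As functions of $c$, both sides of the equations in (4) lie in a fixed space of dimension at most $n+\nu(A)$. So it suffices to impose them for $n+\nu(A)$ fixed vectors $c$. Writing each equation as two inequalities gives an extension with at most $3\nu(A)+2n$ rows. Q. E. D.
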